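\documentclass[onecolumn,pra,12pt,tightenlines,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,physics,hyperref}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{P_{\mathrm{con}}}
\newcommand{\np}{n_{\mathrm{prod}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Quadratic Barrier for the Query Complexity of\\Multiple Quantum Channel Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The query complexity of multiple channel discrimination is the number of channel uses needed to identify one of $M$ known quantum channels. For quantum states and for standard quantum oracles, efficiently computable quantities determine this number up to a logarithmic or a constant factor. In this paper, we show that no such characterization exists for general channels unless the exponential time hypothesis fails, and we determine how close one can get. Under this hypothesis, for every $\delta>0$, no algorithm that runs in time polynomial in the size of the Choi matrices can output a number $L$ such that the query complexity lies between $L$ and $L^{2-\delta}\operatorname{polylog}M$. In particular, noisy oracles have no tight, efficiently computable adversary bound. The exponent two is optimal: a semidefinite program places the query complexity of every family between $L$ and $L^2\operatorname{polylog}M$, with no dependence on the dimensions. We also show that the same program is tight up to $\operatorname{polylog}M$ for classical--quantum channels, and for arbitrary channels subject to a fixed rate of erasure or global depolarizing noise.
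\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many discrimination problems can be understood without searching over strategies. The number of copies needed to identify one of $M$ quantum states is determined, up to a factor $O(\ln M)$, by their pairwise fidelities~\cite{HW12,CDL24}. For deterministic classical oracles, a halving rule is optimal up to a logarithmic factor~\cite{Heg95}. For standard quantum oracles, a semidefinite program (SDP) called the general adversary bound gives the query complexity up to a constant~\cite{Rei11,LMRSS11}, and this theory extends to general unitary oracles~\cite{Bel15}.

Quantum channels include all of these as special cases. The best error probability with $n$ queries is again the value of an SDP~\cite{CDP08}, but its size is exponential in $n$. Nuradha and Wilde~\cite{NW25} therefore sought bounds on the query complexity in terms of a single channel use. Their bounds are tight for two classical or two classical--quantum channels, and they asked for tighter characterizations covering more channels. Further lower bounds and numerical methods appear in~\cite{ZP20,HMNW25,SD25}. Lower bounds for search and related problems under particular kinds of oracle noise appear in~\cite{RS08,Ros23,HLS24,ARS26}.

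In this work, we ask whether the program of~\cite{NW25} can be completed. Is there an efficiently computable quantity that gives the query complexity of every family of $M$ channels up to powers of $\ln M$? Assuming the exponential time hypothesis (ETH), the answer is no. The best possible guarantee leaves a quadratic gap.

\bigskip
\textbf{Contributions:}
Our main result is Theorem~\ref{thm:hard}. Under ETH, one cannot efficiently distinguish families that need about $T$ queries from families that need $T^{2-\delta}$ queries, even when all Choi matrices are written out in full. Here $T$ exceeds every power of $\ln M$. This excludes all efficiently computable characterizations at once, whether they use fidelities, divergences, or adversary-type programs.

Next, Theorem~\ref{thm:sdp} shows that the exponent two is attained by an explicit SDP. It applies to every family of channels, and also to composite hypotheses. Finally, Theorem~\ref{thm:noisy} shows that the gap closes for classical--quantum channels and under erasure or depolarizing noise. We also point out that the multiple-channel upper bound stated in~\cite{NW25} does not hold in general (Remark~\ref{rem:pairwise}). Theorem~\ref{thm:sdp} supplies a replacement.

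\bigskip
\textbf{Earlier work:}
Computing an exactly optimal classical decision tree is NP-hard~\cite{HR76}, but logarithmic approximations are easy. Distinguishing two channels is hard when they are given succinctly by circuits~\cite{RW05}, but that problem is easy when the matrices are given. Neither result obstructs the kind of characterization considered here.

Our reduction adapts the uniformity test of Chen and Drucker~\cite{CD10} and its use with two unentangled provers by Natarajan and Zhang~\cite{NZ23}. Its counting argument is in the spirit of birthday repetition~\cite{AIM14,Man17}. Our query lower bound records queries in a Fourier basis, following Zhandry~\cite{Zha19}. It offsets coherent progress against decoherence, as in~\cite{HLS24,Ros23}; see also~\cite{BHK26} for noise operators in query lower bounds. The new step is to turn an unentangled proof into a channel input on which a weak signal accumulates coherently, and to show that no adaptive strategy can accumulate the signal when the formula is far from satisfiable.

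The SDP is a matrix version of the classical minimax adversary bound~\cite{LM08}. Its analysis follows the outline of Servedio and Gortler~\cite{SG04}, who combined halving with the hybrid argument~\cite{BBBV97} for membership oracles. For noisy channels, we use the subnormalized vectors of Regev and Schiff~\cite{RS08} and the freedom in choosing a dilation that is familiar from metrology~\cite{FI08}.

\section{Preliminaries and Notations}

All systems are finite dimensional. We write $[M]\coloneqq\{1,\ldots,M\}$, $\log$ for the binary logarithm, and $\|\cdot\|$ for the Euclidean and operator norms. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Identity factors are usually omitted.

\subsection{Quantum Information-Theoretic Quantities}

The fidelity is $F(\tau,\tau')\coloneqq\|\sqrt\tau\sqrt{\tau'}\|_1^2$. We use its standard properties~\cite{Wat18}: Uhlmann's theorem, multiplicativity, data processing, and the existence of a measurement that preserves it. For states, we also have~\cite{ANSV08}
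\begin{equation}\label{eq:holevo}
F(\tau,\tau')\le\Tr[\sqrt\tau\sqrt{\tau'}]\le\sqrt{F(\tau,\tau')}.
\end{equation}

Let $\cS=(\cN_x)_{x\in[M]}$ be a family of $M\ge2$ distinct channels from $A$ to $B$, with Stinespring isometries $V_x$ having a common environment. For $\rho\ge0$ on $A$, \emph{not necessarily normalized}, let $\psi_\rho$ be a purification. The Bures distance $d_\rho(x,y)$ between $\cN_x(\psi_\rho)$ and $\cN_y(\psi_\rho)$ is given by
\begin{align}
d_\rho(x,y)^2&\coloneqq2\Tr\rho-2\sqrt{F(\cN_x(\psi_\rho),\cN_y(\psi_\rho))}\notag\\
&=2\Tr\rho-2\big\|\Tr_B[V_x\rho V_y^\dagger]\big\|_1
=\min_U\big\|(V_x-UV_y)\ket{\psi_\rho}\big\|^2,\label{eq:d}
\end{align}
where $U$ ranges over unitaries on the environment. For fixed $\rho$, this is a pseudometric on $[M]$. For fixed $x,y$, the function $\rho\mapsto d_\rho(x,y)^2$ is nonnegative, homogeneous of degree one, and concave. It is therefore superadditive and monotone in $\rho$.

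\subsection{Setup}

An \emph{adaptive strategy} with $n$ queries interleaves $n$ uses of the unknown channel with arbitrary operations on an arbitrarily large quantum memory, and then measures. By enlarging the memory, we take these operations to be isometries and the measurement to be projective.

A \emph{product strategy with classical feedback} is a special case that proceeds in rounds. In each round it prepares some number of copies of one state $\psi_\rho$, queries the channel once on each copy, and measures all outputs jointly with finitely many outcomes. Only the outcomes are kept for later rounds. Its cost is the largest total number of queries over all sequences of outcomes.

\subsection{Complexity-Theoretic Assumption}

ETH asserts that there is $c>0$ such that no deterministic algorithm solves 3SAT on $v$ variables in time $O(2^{cv})$. The sparsification lemma~\cite{IPZ01} and the PCP theorem with quasilinear length~\cite{Din07} give the following standard consequence.

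\begin{fact}\label{fact:pcp}
Assume ETH. There are a rational $\beta\in(0,1/2]$ and $a\in\mathbb N$ such that no algorithm solves the following problem in time $2^{O(m/(\log m)^a)}$. Given a CNF formula with $m$ clauses, each on three distinct variables, decide whether it is satisfiable or every assignment violates at least $2\beta m$ clauses, promised that one of these holds.
\end{fact}

\section{Problem Statement for Query Complexity}

\begin{definition}[Query Complexity of Multiple Channel Discrimination]
Let $f$ be a nonconstant function on $[M]$, and let $\varepsilon\in(0,1/3]$. Then $n^*(\cS,f,\varepsilon)$ is the least number of queries with which an adaptive strategy outputs $f(x)$ with probability at least $1-\varepsilon$ when given $\cN_x$, for every $x$. We define $\np(\cS,f,\varepsilon)$ in the same way for product strategies with classical feedback. We write $n^*(\cS)$ when $f(x)=x$ and $\varepsilon=1/3$.
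\end{definition}

In computational statements, $\cS$ is given by its $M$ Choi matrices, whose entries have rational real and imaginary parts. The total length of this description in bits is $N$. In particular, $N$ is at least $M$ and at least the dimensions of $A$ and $B$.

\begin{remark}[Priors]
Ref.~\cite{NW25} averages the error over a prior $(p_x)_x$. Theorem~\ref{thm:hard} holds, with the same proof, for that definition with the uniform prior. The upper bounds in Theorems~\ref{thm:sdp} and~\ref{thm:noisy} hold for every prior. Their lower bounds hold whenever the allowed average error is at most $\min_xp_x/3$.
\end{remark}

\begin{remark}[Pairwise Fidelities Do Not Suffice]\label{rem:pairwise}
Let $\cN_x$ be the classical channel with input alphabet $[M]$ that outputs a fair bit on input $x$ and outputs $0$ on every other input. Every pair has channel fidelity $1/2$. For the uniform prior and constant error, the upper bound in~\cite[Theorem~19]{NW25} would then give $O(\ln M)$ queries. However, comparison with the channel that always outputs $0$ shows that $n$ queries succeed with probability at most $(n+1)/M$. The proof there exchanges a minimum over inputs with a maximum over pairs, whereas different pairs may need different inputs.
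\end{remark}

\section{Query Complexity of Multiple Channel Discrimination}

\subsection{Hardness of Approximation}

\begin{theorem}[Query Complexity: Quadratic Barrier]\label{thm:hard}
Assume ETH.
\begin{enumerate}
\item Let $\delta\in(0,1)$ and $c>0$. No algorithm with running time $\exp(O((\ln N)^{2-\delta}))$, and hence no polynomial-time algorithm, outputs for every $\cS$ a number $L\ge0$ with
\begin{equation}\label{eq:subquadratic}
L\le n^*(\cS)\le c\,L^{2-\delta}(\ln N)^c .
\end{equation}
\item There is a constant $c_0$ such that no polynomial-time algorithm approximates $n^*(\cS)$ within a factor $N^{1/(\ln\ln N)^{c_0}}$.
\end{enumerate}
\end{theorem}

We construct a family of channels from a formula $\varphi$ as in Fact~\ref{fact:pcp}. Fix constants $r\in\mathbb N$ and $\gamma\in(0,1/2)$. Let $m$ be sufficiently large, and let $k$ be an integer with $m^{1/2+\gamma}\le k\le m/2$. Set
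\begin{equation}\label{eq:param}
\xi\coloneqq2^{-\beta k/28},\quad
g\coloneqq\left\lfloor\frac{\beta k}{56\lceil\log m\rceil}\right\rfloor,\quad
s\coloneqq\left\lceil\frac mg\right\rceil,\quad
T\coloneqq2^{\lfloor\beta k/(112s)\rfloor},\quad
\theta\coloneqq\frac1T .
\end{equation}
These choices give
\begin{equation}\label{eq:param2}
m^g\le\xi^{-1/2},\qquad T^{2s}\le\xi^{-1/2},\qquad 56\le s\le m,\qquad
\log T=\Theta\!\left(\frac{k^2}{m\log m}\right).
\end{equation}
In particular, $T\ge2^{m^\gamma}$.

\medskip
\emph{Two projectors.} Let $\Sigma$ be the set of the $7m$ pairs consisting of a clause and an assignment to its three variables that satisfies it. Identify $\mathbb C^\Sigma$ with $\mathbb C^m\otimes\mathbb C^7$. Let $\ket+\in\mathbb C^\Sigma$ and $\ket u\in\mathbb C^7$ be the uniform unit vectors, and define the mutually orthogonal projectors
\begin{equation}
P_+\coloneqq\ketbra{+}{+},\qquad P_-\coloneqq I_m\otimes(I_7-\ketbra{u}{u}).
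\end{equation}
Let $J\coloneqq\Sigma^k$. On $\mathbb C^J$, define the projector
\begin{equation}
\Pi\coloneqq\sum_{\substack{v\in\{+,-\}^k\\ \text{with at least }k/14\text{ plus signs}}}P_{v_1}\otimes\cdots\otimes P_{v_k}.
\end{equation}
Call $j,e\in J$ \emph{consistent} if no variable has one value in an entry of $j$ and the opposite value in an entry of $e$. Let $\Pc$ project onto the span of the consistent pairs $\ket j\ket e$, and put
\begin{equation}
K\coloneqq\Pc(\Pi\otimes\Pi).
\end{equation}

\emph{The hypotheses.} Let $\ell\coloneqq\lceil\log((2r+2)|J|)\rceil$ and $b\coloneqq(2r+2)\ell$. Fix an injection $\iota:J\times[2r+2]\to\mathbb F_{2^\ell}$ and a basis of this field over $\mathbb F_2$. The hypotheses $x$ are the polynomials over $\mathbb F_{2^\ell}$ of degree at most $2r+1$, so $M=2^b$. For $j\in J$ and $i=(i_1,i_2)\in[2r+2]\times[\ell]\equiv[b]$, put
\begin{equation}
z_x(j,i)\coloneqq(-1)^{\text{bit $i_2$ of }x(\iota(j,i_1))}.
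\end{equation}
Polynomial interpolation gives two properties:
\begin{itemize}
\item[(Z1)] For uniform $x$, any $2r+2$ of these signs are independent and uniform.
\item[(Z2)] For each $j$, the $b$ signs $z_x(j,\cdot)$ determine $x$.
\end{itemize}

\emph{The channels.} The input space is $\mathbb C^2\otimes\mathbb C^J\otimes\mathbb C^b\otimes E$, where $E$ is a second copy of $\mathbb C^J$. The operator $K$ acts on $\mathbb C^J\otimes E$. Define
\begin{equation}
Z_x\coloneqq\sum_{j,i}z_x(j,i)\ketbra{j,i}{j,i},\qquad
Y_x\coloneqq\ketbra{1}{0}\otimes Z_xK,\qquad G_x\coloneqq Y_x-Y_x^\dagger,
\end{equation}
and
\begin{equation}\label{eq:channel}
U_x\coloneqq\left(I+\tfrac\theta2G_x\right)\left(I-\tfrac\theta2G_x\right)^{-1},\qquad
\cN_x(\omega)\coloneqq\Tr_E[U_x\omega U_x^\dagger].
\end{equation}
The matrix $G_x$ is rational and antisymmetric, with $\|G_x\|\le1$. Thus $U_x$ is a rational orthogonal matrix. The family $\cS_\varphi\coloneqq(\cN_x)_x$ can be written down exactly in time $2^{O(k\log m)}$, and $\ln N=\Theta(k\log m)$.

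\begin{proposition}[Query Complexity of $\cS_\varphi$]\label{prop:gap}
For sufficiently large $m$, the following hold.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $n^*(\cS_\varphi)\le b^2T$.
\item If every assignment violates at least $2\beta m$ clauses, then every adaptive strategy with at most $T^{2-1/r}/(300s)$ queries identifies a uniformly random $x$ with probability at most $1/50$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The idea is as follows. Each query rotates its input by an angle of at most $\theta$ and then discards $E$. A satisfying assignment gives a product vector that $K$ almost fixes. On this vector, discarding $E$ is harmless, and about $1/\theta$ rotations add up to a constant angle. If $\varphi$ is far from satisfiable, then only a few of the discarded registers can contribute coherently to the same $j$. The rotations then add up like a random walk, and nearly $1/\theta^2$ of them are needed.

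\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If two channels of $\cS_\varphi$ coincide, then $\varphi$ is unsatisfiable by Proposition~\ref{prop:gap}. We can check this directly, so suppose that they are distinct. The quantities $b$, $s$, and $\ln N$ are polynomially bounded in $m$, and hence are $T^{o(1)}$.

For the first claim, take $r=\lceil2/\delta\rceil$, a rational $\gamma\in(0,\delta/8]$, and $k=\lceil m^{1/2+\gamma}\rceil$. Let $L$ satisfy~\eqref{eq:subquadratic}. In the satisfiable case, $L\le b^2T=T^{1+o(1)}$. In the other case, $L^{2-\delta}\ge T^{2-\delta/2-o(1)}$, so $L>b^2T$ for large $m$. Thus $L$ decides which case holds. Since $(2-\delta)(1/2+\gamma)<1-\delta/4$, the total running time is $2^{O(m^{1-\delta/4})}$. This contradicts Fact~\ref{fact:pcp}.

For the second claim, take $r=4$, $\gamma=1/4$, and $k=\lceil m/\lceil\log m\rceil^{a+1}\rceil$. Time polynomial in $N$ is then $2^{O(m/(\log m)^a)}$. The query complexities in the two cases differ by a factor of at least $\sqrt T$. By~\eqref{eq:param2}, $\log T=\Omega(\ln N/(\ln\ln N)^{a+3})$, so $c_0=a+4$ suffices.
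\end{proof}

\subsection{Matching Semidefinite Bounds}

Define
\begin{equation}\label{eq:gamma}
\Gamma(\cS,f)\coloneqq\min\left\{\max_x\Tr\rho_x:\
\begin{array}{c}
0\le\sigma_{xy}\le\rho_x,\quad\sigma_{xy}\le\rho_y,\quad d_{\sigma_{xy}}(x,y)\ge1\\
\text{for all $x,y$ with }f(x)\ne f(y)
\end{array}\right\},
\end{equation}
where $\rho_x$ and $\sigma_{xy}$ are operators on $A$. One can think of $\rho_x$ as the sum of all inputs used when the channel is $\cN_x$. The constraint asks that the inputs common to $x$ and $y$ suffice to separate them. By~\eqref{eq:d}, the last constraint reads $\|\Tr_B[V_x\sigma_{xy}V_y^\dagger]\|_1\le\Tr\sigma_{xy}-\frac12$. Hence~\eqref{eq:gamma} is an SDP of size polynomial in $M$ and the dimensions.

\begin{theorem}[Query Complexity: Arbitrary Channels]\label{thm:sdp}
There are universal constants $c,C>0$ such that, for all $\cS$, $f$, and $\varepsilon\in(0,1/3]$, with $\Gamma=\Gamma(\cS,f)$,
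\begin{equation}\label{eq:sandwich}
c\sqrt{\frac{\Gamma}{\ln^3M}}\le n^*(\cS,f,\varepsilon)\le\np(\cS,f,\varepsilon)\le C\,\Gamma\ln^2M\,\ln\frac M\varepsilon .
\end{equation}
Moreover, $\np(\cS,f,\varepsilon)\ge\Gamma/18$. In particular, a polynomial-time algorithm outputs a number $L$ with $L\le n^*(\cS)\le O(L^2\ln^6M)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sdp}.
\end{proof}

Together, Theorems~\ref{thm:hard} and~\ref{thm:sdp} show that, under ETH, two is the least exponent $\alpha$ for which bounds $L\le n^*(\cS)\le L^\alpha\operatorname{polylog}M$ can be computed in polynomial time.

\subsection{Noisy Channels and Classical--Quantum Channels}

For $p\in(0,1)$, call $\cS$ \emph{$p$-noisy} if $\cN_x=(1-p)\cM_x+p\cR$ for all $x$. Here the $\cM_x$ are arbitrary channels, and $\cR$ replaces its input by a fixed state that does not depend on $x$. Erasure and global depolarizing noise have this form. Call $\cS$ \emph{classical--quantum} if all its channels begin by measuring the input in the same basis.

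\begin{theorem}[Query Complexity: Noisy and Classical--Quantum Channels]\label{thm:noisy}
There are universal constants $c,C>0$ such that, for every $p$-noisy $\cS$ and all $f$ and $\varepsilon\in(0,1/3]$,
\begin{equation}
\frac{c\,p\,\Gamma}{\ln^3M}\le n^*(\cS,f,\varepsilon)\le C\,\Gamma\ln^2M\,\ln\frac M\varepsilon .
\end{equation}
For classical--quantum $\cS$, the same bounds hold without the factor $p$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sdp}.
\end{proof}

\begin{remark}[Optimal Strategies]
The upper bound is attained by a product strategy with $O(\ln M)$ rounds of classical feedback. Thus, at fixed $p$ and $\varepsilon$, entangling different inputs or feeding outputs back coherently saves at most a polylogarithmic factor in $M$, for every problem about a $p$-noisy family.
\end{remark}

\section{Conclusion}

We showed that the query complexity of multiple channel discrimination can be computed efficiently up to a square and powers of $\ln M$, and that under ETH the square cannot be replaced by a smaller power. Tight and efficient characterizations must therefore restrict the channels. We gave one for all classical--quantum families and all families with a fixed rate of erasure or depolarizing noise.

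We did not optimize the powers of $\ln M$. It remains open whether the quadratic barrier follows from $\mathrm P\ne\mathrm{NP}$ alone, and whether the query complexity has a tight single-letter formula that is hard to evaluate.

\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

By~\eqref{eq:param2}, $\xi\le\theta^{4s}$ with $s\ge56$. We use this throughout to absorb powers of $\xi$ into $\theta$.

\subsection{The satisfiable case}

Let $\sigma$ be a satisfying assignment. Let $\ket\sigma\in\mathbb C^\Sigma$ be the uniform superposition of the $m$ elements of $\Sigma$ that agree with $\sigma$, and put $\ket\alpha\coloneqq\ket\sigma^{\otimes k}$. We have $(I\otimes\ketbra{u}{u})\ket\sigma=7^{-1/2}\ket+$. Hence $\ket\sigma=P_+\ket\sigma+P_-\ket\sigma$ and $\|P_+\ket\sigma\|^2=1/7$. The Chernoff bound gives
\begin{equation}
\|(I-\Pi)\ket\alpha\|^2=\Pr[\mathrm{Bin}(k,1/7)<k/14]\le e^{-k/56}\le\xi .
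\end{equation}
Also, $\Pc$ fixes $\ket\alpha\ket\alpha$. Therefore both $K\ket\alpha\ket\alpha$ and $K^\dagger\ket\alpha\ket\alpha$ are within $2\sqrt\xi$ of $\ket\alpha\ket\alpha$.

Fix $i\in[b]$, and put
\begin{equation}
\ket{v_0}\coloneqq\ket0\ket{\alpha,i}\ket\alpha_E,\qquad
\ket{v_1}\coloneqq\ket1(Z_x\ket{\alpha,i})\ket\alpha_E,\qquad
G'\coloneqq\ketbra{v_1}{v_0}-\ketbra{v_0}{v_1}.
\end{equation}
On the plane spanned by $v_0$ and $v_1$, the operator $G_x-G'$ has norm at most $3\sqrt\xi$. Define $U'$ from $G'$ as in~\eqref{eq:channel}. It rotates this plane by the angle $\vartheta=2\arctan(\theta/2)\in[0.9\,\theta,\theta]$. The identity
\begin{equation}
U_x-U'=\theta\left(I-\tfrac\theta2G_x\right)^{-1}(G_x-G')\left(I-\tfrac\theta2G'\right)^{-1}
\end{equation}
shows that $U_x-U'$ has norm at most $3\theta\sqrt\xi$ on the plane, since both inverses are contractions and the right one preserves the plane.

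A \emph{run} chooses $i$ uniformly and prepares $\ket0\ket{\alpha,i}$. It then applies the channel $\lfloor\pi/(4\vartheta)\rfloor\le T$ times in sequence, supplying a fresh copy of $\ket\alpha_E$ each time. Every vector in the plane has the tensor factor $\ket\alpha_E$, so replacing $E$ does not affect the ideal evolution under $U'$. By contractivity of the trace distance, the final state is within trace distance $3\sqrt\xi+\theta\le2\theta$ of
\begin{equation}
\frac1{\sqrt2}\big(\ket0\ket{\alpha,i}+\ket1Z_x\ket{\alpha,i}\big).
\end{equation}
On this ideal state, measure $j$ in the standard basis and the qubit in the Hadamard basis. The result is an element $j$, independent of $i$, together with the sign $z_x(j,i)$.

By (Z2), an ideal run contradicts any fixed $x'\ne x$ with probability at least $1/b$. After $b^2$ runs, output a hypothesis that agrees with all observed signs. The error probability is at most $2^be^{-b}+2b^2\theta$, which tends to zero. This proves the first claim.

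\subsection{A counter for the discarded registers}

From now on, every assignment violates at least $2\beta m$ clauses. We say that $j\in J$ \emph{avoids} a set $\cC$ of clauses if none of its entries has its clause in $\cC$. Let $Q_\cC$ project onto the span of these $\ket j$.

\begin{lemma}\label{lem:avoid}
If $|\cC|\ge\beta m/2$, then $\|Q_\cC\Pi\|^2\le\xi$. In particular, $\bra j\Pi\ket j\le\xi$ for all $j\in J$.
\end{lemma}

\begin{proof}
Let $1_\cC$ be the coordinate projector onto $\cC$ in $\mathbb C^m$. Put $Q\coloneqq I-1_\cC\otimes I_7$ and $P\coloneqq P_++P_-$, so that $Q_\cC=Q^{\otimes k}$. Since $(1_\cC\otimes\ketbra{u}{u})P_-=0$,
\begin{equation}
P(I-Q)P\ge P(1_\cC\otimes\ketbra{u}{u})P=\frac{|\cC|}{m}P_+ .
\end{equation}
Thus $0\le PQP\le(1-\beta/2)P_++P_-$. Taking tensor powers gives
\begin{equation}
\Pi Q_\cC\Pi=\Pi(PQP)^{\otimes k}\Pi\le(1-\beta/2)^{k/14}\Pi\le\xi\Pi .
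\end{equation}
The last assertion holds because each $j$ avoids a set of $m-k\ge m/2$ clauses.
\end{proof}

A \emph{history} is a list $h=(e_1,\ldots,e_t)$ of elements of $J$. Given $j\in J$, scan $h$ from left to right. \emph{Accept} an element if it is consistent with $j$ and contains at least $g$ distinct clauses that occur in no previously accepted element. Let $c(j,h)$ be the number of accepted elements. Then $0\le c(j,h)\le m/g\le s$.

Write $he$ for $h$ with $e$ appended. Let $P_h$ project onto the span of the $\ket j\ket e$ for which $c(j,he)=c(j,h)+1$. Note that $P_h\le\Pc$. The next lemma says that applying $K$ almost always advances the counter.

\begin{lemma}\label{lem:counter}
For every history $h$ of length less than $T^2$,
\begin{equation}
\|K-P_h(\Pi\otimes\Pi)\|\le\theta/2 .
\end{equation}
\end{lemma}

\begin{proof}
The projector $\Pc-P_h$ selects the consistent pairs $(j,e)$ in which $e$ has fewer than $g$ new clauses. Let $\cC_j$ be the set of clauses that occur in no element of $h$ accepted for $j$. Split this projector as $P_1+P_2$, according to whether $|\cC_j|\ge\beta m$ or not.

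\underline{First part.} Fix $j$ with $|\cC_j|\ge\beta m$. Any $e$ with fewer than $g$ clauses from $\cC_j$ avoids $\cC_j\setminus\cC'$ for some $\cC'\subseteq\cC_j$ of size $g$. There are at most $m^g$ such sets $\cC'$, and $|\cC_j\setminus\cC'|\ge\beta m/2$. The block of $P_1$ belonging to $j$ is at most $\sum_{\cC'}Q_{\cC_j\setminus\cC'}$. Applying Lemma~\ref{lem:avoid} on $E$ in each block gives
\begin{equation}
\|P_1(\Pi\otimes\Pi)\|^2\le\|P_1(I\otimes\Pi)\|^2\le m^g\xi .
\end{equation}

\underline{Second part.} If $|\cC_j|<\beta m$, then $j$ is consistent with every member of some sublist of $h$ that has length at most $s$ and covers more than $(1-\beta)m$ clauses. There are at most $T^{2s}$ such sublists. Fix one.

Give each variable that occurs in the sublist one of the values it takes there, and assign the other variables arbitrarily. This assignment $\sigma$ violates at least $2\beta m$ clauses. Hence the set $\cC$ of violated clauses covered by the sublist has size at least $\beta m$. Every $j$ consistent with the sublist avoids $\cC$. Indeed, an entry of $j$ with its clause in $\cC$ would have to agree with $\sigma$ on all three variables, and so would not satisfy that clause.

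Summing $Q_\cC$ over the sublists and applying Lemma~\ref{lem:avoid} on the first factor gives
\begin{equation}
\|P_2(\Pi\otimes\Pi)\|^2\le T^{2s}\xi .
\end{equation}
By~\eqref{eq:param2}, the two bounds add up to at most $2\sqrt\xi\le\theta^2/4$.
\end{proof}

\subsection{The adaptive lower bound}

Introduce a hypothesis register with basis $\{\ket x\}$, initially in uniform superposition. Let $Z$, $Y$, $G$, and $U$ be the operators $Z_x$, $Y_x$, $G_x$, and $U_x$ controlled on this register. A query applies $U$ and removes $E$. We may measure each removed register in the standard basis, without telling the strategy the outcome. After $t$ queries this produces a random history $h$, and the remaining state is pure given $h$.

For $\nu\in J\times[b]$ and $D\subseteq J\times[b]$, put
\begin{equation}
\hat z_\nu\coloneqq\sum_xz_x(\nu)\ketbra{x}{x},\qquad
\ket D\coloneqq\frac1{\sqrt M}\sum_x\prod_{\nu\in D}z_x(\nu)\ket x .
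\end{equation}
The operator $\hat z_\nu$ adds $\nu$ to $D$ or removes it. By (Z1), the vectors $\ket D$ with $|D|\le r+1$ are orthonormal. These are the only vectors $\ket D$ that we use. We do not assume that the state of the computation lies in their span.

Let $q\coloneqq\theta^{1/r}$, and define
\begin{equation}
w_h(D)\coloneqq
\begin{cases}
\displaystyle\prod_{(j,i)\in D}\frac q2\left(1+\frac{c(j,h)}s\right)&\text{if }|D|\le r,\\
0&\text{if }|D|=r+1,
\end{cases}
\qquad
W_h\coloneqq\sum_{|D|\le r}w_h(D)\ketbra{D}{D}.
\end{equation}
Then $0\le w_h(D)\le q^{|D|}$ and $0\le W_h\le I$. We track the expectation of $W_h$, averaged over the history. Initially it equals one, because the hypothesis register is in the state $\ket\emptyset$. Operations between queries do not change it.

\begin{lemma}\label{lem:step}
Each of the first $T^2$ queries decreases this expectation by at most $3s\theta^2/q$.
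\end{lemma}

\begin{proof}
Condition on the history $h$ before the query, and abbreviate $W=W_h$ and $w=w_h$. Let $\ket\Psi$ be the normalized state before the query, let $\ket\Phi=U\ket\Psi$, and write $\langle\cdot\rangle$ for expectations in $\Phi$. Counters never decrease, so
\begin{equation}
\Lambda\coloneqq\sum_{e\in J}(W_{he}-W_h)\otimes\ketbra{e}{e}_E\ge0 .
\end{equation}
The change in the expectation is $\langle\Lambda\rangle+\langle W-UWU^\dagger\rangle$.

From~\eqref{eq:channel}, $\|U-I\|\le\theta$ and $\|U-I-\theta G\|\le\theta^2/2$. It follows that $\|UWU^\dagger-W-\theta[G,W]\|\le2\theta^2$. Moreover, $[G,W]=[Y,W]+[Y,W]^\dagger$. Thus the decrease is at most
\begin{equation}\label{eq:drop}
2\theta^2+2\theta\,|\langle[Y,W]\rangle|-\langle\Lambda\rangle .
\end{equation}

Since $K$ and $W$ act on different registers, $[Y,W]=\ketbra{1}{0}\otimes[Z,W]K$. Using $Z=\sum_\nu\hat z_\nu\otimes\ketbra{\nu}{\nu}$, we find $[Z,W]=C-C^\dagger$, where
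\begin{equation}
C\coloneqq\sum_\nu\ \sum_{D\not\ni\nu,\ |D|\le r}\big(w(D)-w(D\cup\nu)\big)\ketbra{D\cup\nu}{D}\otimes\ketbra{\nu}{\nu}.
\end{equation}
This operator maps orthonormal vectors to multiples of orthonormal vectors, with coefficients in $[0,1]$. Write $C=C_0+C_1$, where $C_0$ contains the terms with $|D|<r$ and $C_1$ those with $|D|=r$. Then
\begin{equation}\label{eq:four}
[Z,W]K=-C^\dagger K+C_1K+C_0\big(K-P_h(\Pi\otimes\Pi)\big)+C_0P_h(\Pi\otimes\Pi).
\end{equation}
We bound the four terms in turn.

\underline{First term.} Let $P_{\rm in}\coloneqq\sum_{|D|\le r+1}\ketbra{D}{D}\otimes\sum_{\nu\in D}\ketbra{\nu}{\nu}$. This projector commutes with $\Pc$, and $C^\dagger=C^\dagger P_{\rm in}$. By Lemma~\ref{lem:avoid},
\begin{equation}
\|C^\dagger K\|^2\le\|P_{\rm in}(\Pi\otimes\Pi)\|^2\le\max_{|D|\le r+1}\sum_{(j,i)\in D}\bra j\Pi\ket j\le(r+1)\xi\le\theta^2/4 .
\end{equation}

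\underline{Second and third terms.} We have $\|C_1K\|\le q^r=\theta$. By Lemma~\ref{lem:counter}, the third term has norm at most $\theta/2$.

\underline{Fourth term.} The operator $C_0P_hC_0^\dagger$ is diagonal in the vectors $\ket D\ket\nu\ket e$. It is supported on those with $|D|\le r$, $\nu=(j,i)\in D$, and $c(j,he)=c(j,h)+1$. On such a vector, its eigenvalue is
\begin{equation}
\big(w(D\setminus\nu)-w(D)\big)^2\le w(D\setminus\nu).
\end{equation}
When $h$ is replaced by $he$, the factor of $w_h(D)$ belonging to $\nu$ increases by $q/(2s)$, and no other factor decreases. So the eigenvalue of $\Lambda$ on the same vector is at least $\frac q{2s}w(D\setminus\nu)$. Therefore
\begin{equation}
C_0P_hC_0^\dagger\le\frac{2s}q\Lambda .
\end{equation}
By the Cauchy--Schwarz inequality, the fourth term contributes at most $\|P_hC_0^\dagger\ket\Phi\|\le\sqrt{2s\langle\Lambda\rangle/q}$ to $|\langle[Y,W]\rangle|$.

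Inserting these bounds into~\eqref{eq:drop}, the decrease is at most
\begin{equation}
6\theta^2+2\theta\sqrt{2s\langle\Lambda\rangle/q}-\langle\Lambda\rangle\le6\theta^2+\frac{2s\theta^2}q\le\frac{3s\theta^2}q .
\end{equation}
Averaging over $h$ proves the lemma.
\end{proof}

Suppose that the strategy makes at most $T^{2-1/r}/(300s)$ queries. By Lemma~\ref{lem:step}, the final expectation of $W_h$ is at least $0.99$. Now keep the removed registers unmeasured, so that the final global state is a single vector. Since $W_h\le\ketbra{\emptyset}{\emptyset}+qI$, its component orthogonal to $\ket\emptyset$ has squared norm at most $0.01+q$. In the component along $\ket\emptyset$, the hypothesis is uniform and independent of the guess. By the triangle inequality, the success probability is at most
\begin{equation}
\big(M^{-1/2}+\sqrt{0.01+q}\big)^2\le1/50
\end{equation}
for large $m$. This proves the second claim of Proposition~\ref{prop:gap}.

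\section{Proofs of Theorems~\ref{thm:sdp} and~\ref{thm:noisy}}\label{app:sdp}

In this appendix, $\cS$ and $f$ are arbitrary, and the notation of the reduction is no longer in use. Call a distribution $\mu$ on $[M]$ \emph{balanced} if every level set of $f$ has mass at most $1/2$. Say that $\rho\ge0$ \emph{splits} $\mu$ if every set $Y\subseteq[M]$ with $\mu(Y)>3/4$ has $d_\rho$-diameter at least one. Define
\begin{equation}
\kappa\coloneqq\sup_{\mu\text{ balanced}}\min\{\Tr\rho:\rho\text{ splits }\mu\}.
\end{equation}
Since $d_\rho^2\le2\Tr\rho$, we have $\kappa\ge1/2$. We prove four inequalities:
\begin{align}
\kappa&\le16\,\Gamma,\label{eq:B1}\\
\np(\cS,f,\varepsilon)&\le O\big(\kappa\ln^2M\ln(M/\varepsilon)\big),\label{eq:B2}\\
\Gamma&\le18\,\np(\cS,f,1/3),\label{eq:B3}\\
\kappa&\le768\,\eta\,n,\qquad\text{where }n\coloneqq n^*(\cS,f,1/3).\label{eq:B4}
\end{align}
In~\eqref{eq:B4}, one can take $\eta=n$ for every family, $\eta=4/p$ for $p$-noisy families, and $\eta=1$ for classical--quantum families.

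The first two inequalities give the upper bounds in both theorems. The last three give $\Gamma=O(\eta n\ln^3M)$, which yields the lower bounds on $n^*$.

For the computational claim, rescale~\eqref{eq:gamma}. Then $1/\Gamma$ is the maximum of the concave function $\min_{f(x)\ne f(y)}d_{\sigma_{xy}}(x,y)^2$ over the convex body given by $\Tr\rho_x\le1$ and $0\le\sigma_{xy}\le\rho_x,\rho_y$. Maximally mixed inputs show that this maximum is at least $2^{-\operatorname{poly}(N)}$ for distinct rational channels. The ellipsoid method, with $\operatorname{poly}(N)$ bits of precision, therefore finds $\Gamma$ within a factor of two in polynomial time.

\bigskip
\underline{Proof of~\eqref{eq:B1}.}
Take an optimal solution of~\eqref{eq:gamma} and a balanced $\mu$, and put $\bar\rho\coloneqq\sum_x\mu(x)\rho_x$. Let $\mu(Y)>3/4$ and fix $w\in Y$. If $f(x)\ne f(y)$, the triangle inequality and monotonicity give
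\begin{equation}
1\le d_{\sigma_{xy}}(x,y)^2\le2d_{\rho_y}(x,w)^2+2d_{\rho_x}(y,w)^2 .
\end{equation}
Draw $x,y$ independently from $\mu$ conditioned on $Y$. Then $f(x)\ne f(y)$ with probability at least $1/3$, and $\E\rho_y\le\frac43\bar\rho$. By concavity, $\frac13\le\frac{16}3\E\,d_{\bar\rho}(x,w)^2$. Hence $16\bar\rho$ splits $\mu$.

\bigskip
\underline{Proof of~\eqref{eq:B2}.}
The strategy keeps a set $X$ of candidates, initially $[M]$. As in~\cite{GKR10}, we count the pairs in $X$ on which $f$ differs, and call them \emph{unresolved}. If there are none, output the common value of $f$. Otherwise, let $\mu(x)$ be proportional to the number of unresolved pairs containing $x$. This distribution is balanced. Choose $\rho$ that splits it, with $\Tr\rho\le\kappa$.

We first find two heavy sets that are far apart. An open $d_\rho$-ball of radius $1/2$ has mass at most $3/4$. So independent $x,y\sim\mu$ satisfy $d_\rho(x,y)\ge1/2$ with probability at least $1/4$. Put $v_x\coloneqq\sqrt{\cN_x(\psi_\rho)}$. By~\eqref{eq:holevo} and scaling,
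\begin{equation}
d_\rho(x,y)\le\|v_x-v_y\|_2\le\sqrt2\,d_\rho(x,y).
\end{equation}
Let $\zeta(x)$ be the inner product of $v_x$ with a standard Gaussian vector in the real space of Hermitian matrices, and let $\lambda^2\coloneqq2\ln(10M^2)$. With probability at least $0.9$,
\begin{equation}\label{eq:lip}
|\zeta(x)-\zeta(y)|\le\lambda\|v_x-v_y\|_2\quad\text{for all }x,y .
\end{equation}
Each pair with $d_\rho(x,y)\ge1/2$ has $|\zeta(x)-\zeta(y)|\ge1/4$ with probability at least $0.6$. We can therefore fix $\zeta$ satisfying~\eqref{eq:lip} for which the pairs with $|\zeta(x)-\zeta(y)|\ge1/4$ have $\mu\otimes\mu$-mass at least $1/8$.

Let $t_0$ be the least number for which $X_0\coloneqq\{x\in X:\zeta(x)\le t_0\}$ has mass at least $1/32$. Let $t_1$ be the greatest number for which $X_1\coloneqq\{x\in X:\zeta(x)\ge t_1\}$ has mass at least $1/32$. The hypotheses with $\zeta(x)\in[t_0,t_1]$ have mass greater than $15/16$, which forces $t_1-t_0\ge1/4$. Consequently,
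\begin{equation}
d_\rho(x,y)^2\ge\frac1{32\lambda^2}\qquad\text{for }x\in X_0,\ y\in X_1 .
\end{equation}

Query the channel on $l$ copies of $\psi_\rho/\Tr\rho$, and let $\tau_x$ be the joint output. For $x\in X_0$ and $y\in X_1$, multiplicativity gives $\sqrt{F(\tau_x,\tau_y)}\le e^{-l/(64\lambda^2\kappa)}$. Apply the Helstrom test between $\Omega_0\coloneqq\sum_{x\in X_0}\tau_x$ and $\Omega_1\coloneqq\sum_{y\in X_1}\tau_y$. The sum of all its error probabilities is at most~\cite{ANSV08,AM14}
\begin{equation}
\big\|\sqrt{\Omega_0}\sqrt{\Omega_1}\big\|_1\le\sum_{x\in X_0,\,y\in X_1}\|\sqrt{\tau_x}\sqrt{\tau_y}\|_1\le M^2e^{-l/(64\lambda^2\kappa)} .
\end{equation}
The first inequality holds because its left side is the trace norm of the block matrix $(\sqrt{\tau_x}\sqrt{\tau_y})_{x,y}$.

Delete from $X$ whichever of $X_0,X_1$ the test rejects. This removes at least a fraction $1/32$ of the unresolved pairs, so at most $S\coloneqq\lceil64\ln M\rceil$ rounds occur. The true hypothesis is deleted only if it lies in $X_0\cup X_1$ and the test errs. With $l=\lceil64\lambda^2\kappa\ln(M^2S/\varepsilon)\rceil$, the total error is at most $\varepsilon$, and the cost is at most $Sl$.

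\bigskip
\underline{Proof of~\eqref{eq:B3}.}
View an optimal product strategy as a tree. At an internal node $v$, it uses $l_v$ copies of a state with normalized input marginal $\omega_v$. Let $P_x(v)$ be the probability of reaching $v$ under $\cN_x$. Put $H(a,b)\coloneqq ab/(a+b)\le\min\{a,b\}$, with $H(0,0)=0$, and define
\begin{equation}
\rho_x\coloneqq\sum_vP_x(v)\,l_v\omega_v,\qquad
\sigma_{xy}\coloneqq\sum_vH(P_x(v),P_y(v))\,l_v\omega_v .
\end{equation}
Then $\Tr\rho_x\le\np(\cS,f,1/3)$ and $0\le\sigma_{xy}\le\rho_x,\rho_y$.

For distributions $(p_o)$ and $(q_o)$, numbers $a,b>0$, and $t=a/(a+b)$, we have
\begin{align}
H(a,b)-\sum_oH(ap_o,bq_o)&=H(a,b)\sum_o\frac{t(1-t)(p_o-q_o)^2}{tp_o+(1-t)q_o}\notag\\
&\le H(a,b)\sum_o(\sqrt{p_o}-\sqrt{q_o})^2 .
\end{align}
The inequality uses $t(1-t)(\sqrt{p_o}+\sqrt{q_o})^2\le tp_o+(1-t)q_o$. For the outcome distributions at $v$ under $x$ and $y$, the last sum is at most $l_vd_{\omega_v}(x,y)^2$, by data processing and multiplicativity.

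Sum over the internal nodes and use superadditivity. If $f(x)\ne f(y)$, this gives
\begin{equation}
d_{\sigma_{xy}}(x,y)^2\ge\frac12-\sum_{\text{leaves}}H(P_x,P_y)=\frac14\sum_{\text{leaves}}\frac{(P_x-P_y)^2}{P_x+P_y}\ge\frac18\Big(\sum_{\text{leaves}}|P_x-P_y|\Big)^2\ge\frac1{18}.
\end{equation}
Multiplying all operators by $18$ gives a feasible solution of~\eqref{eq:gamma}.

\bigskip
\underline{Proof of~\eqref{eq:B4}.}
Fix an adaptive strategy with $n$ queries and error at most $1/3$, and let $P_x$ be its output distribution under $\cN_x$. In the classical--quantum case, let the strategy store an unused copy of the basis label of each input. This does not change its output, and it makes every input marginal diagonal.

\begin{lemma}\label{lem:hybrid}
Consider a reference execution in which query $t$ is answered by $\cN_{w_t}$, for a fixed sequence $w_1,\ldots,w_n$. Let $\omega_t$ be its input marginal at query $t$, and let $P_{\rm ref}$ be its output distribution. For every $x$ and every set $O$ of outputs,
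\begin{equation}
\sqrt{P_{\rm ref}(O)}\le\sqrt{P_x(O)}+\Big(\eta\sum_{t=1}^nd_{\omega_t}(x,w_t)^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We follow two vectors on the strategy's registers and the environments. The vector $\Psi$ purifies the reference execution. The vector $\Phi$ follows the execution under $\cN_x$, except that after each query we may apply a contraction to the new environment. Thus the marginal of $\Phi$ on the strategy's registers is at most the true state under $\cN_x$.

Let $\Delta\coloneqq\Phi-\Psi$, which is initially zero. At the end, $\sqrt{P_{\rm ref}(O)}\le\sqrt{P_x(O)}+\|\Delta\|$. Operations between queries preserve $\|\Delta\|$. Consider query $t$, write $w=w_t$ and $d=d_{\omega_t}(x,w)$, and let $\Delta'$ be the difference after this query.

\emph{Arbitrary channels.} Choose dilations attaining the minimum in~\eqref{eq:d}. Then $\Delta'=V_x\Delta+(V_x-V_w)\Psi$, so $\|\Delta'\|\le\|\Delta\|+d$. The Cauchy--Schwarz inequality gives $\eta=n$.

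\emph{Classical--quantum channels.} Use dilations $\ket a\mapsto\ket a\ket{\phi_{x,a}}$, with the first factor in the environment. Choose the purifications so that $\langle\phi_{x,a}|\phi_{w,a}\rangle$ equals the root fidelity $f_a$ of the two outputs on input $a$. Apply the contraction $\sum_af_a\ketbra{a}{a}$. With subscripts denoting the components on input $a$,
\begin{equation}
\|\Delta'\|^2=\sum_a\Big(f_a^2\|\Delta_a\|^2+(1-f_a^2)\|\Psi_a\|^2\Big)\le\|\Delta\|^2+d^2 .
\end{equation}
Here we used $d^2=\sum_a2(1-f_a)\|\Psi_a\|^2$, which holds because $\omega_t$ is diagonal. Thus $\eta=1$.

\emph{Noisy channels.} Put $u\coloneqq p/2$ and write $\cN_x=(1-u)\cN'_x+u\cR$. Then $\cN'_x$ is a channel, and $(1-u)\cN'_x-u\cR$ is completely positive. Let $d'$ be the analogue of $d$ for $\cN'_x$ and $\cN'_w$. For numbers $a,b\ge c\ge0$,
\begin{equation}
(\sqrt a-\sqrt b)^2\le2(\sqrt{a+c}-\sqrt{b+c})^2 .
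\end{equation}
Apply this to each outcome of a measurement that preserves the fidelity defining $d'$, with $a,b,c$ the weights of that outcome under $(1-u)\cN'_x$, $(1-u)\cN'_w$, and $u\cR$. Data processing then gives $(1-u)d'^2\le2d^2$.

Choose dilations $V'_x,V'_w$ with $\|(V'_x-V'_w)\Psi\|=d'$. Dilate $\cN_x$ by two branches that are orthogonal in the environment. The first has amplitude $\sqrt{1-u}$ and applies $V'_x$. The second has amplitude $\sqrt u$, moves the input into the environment, and prepares a fixed purification of the output of $\cR$. Dilate $\cN_w$ likewise.

Put $D\coloneqq V_x'^\dagger(V'_x-V'_w)=I-V_x'^\dagger V'_w$ and $\lambda\coloneqq(1-u)/u$. Since $D+D^\dagger\ge0$, the operator $(I+\lambda D)^{-1}$ is a contraction. Apply it to the moved input in the second branch. There the difference becomes
\begin{equation}
(I+\lambda D)^{-1}\Phi-\Psi=(I+\lambda D)^{-1}(\Delta-\lambda D\Psi).
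\end{equation}
The cross terms of the two branches now cancel:
\begin{align}
\|\Delta'\|^2&\le(1-u)\|V'_x\Delta+(V'_x-V'_w)\Psi\|^2+u\|\Delta-\lambda D\Psi\|^2\notag\\
&=\|\Delta\|^2+(1-u)d'^2+u\lambda^2\|D\Psi\|^2\notag\\
&\le\|\Delta\|^2+\frac{1-u}ud'^2\le\|\Delta\|^2+\frac4pd^2 .
\end{align}
Thus $\eta=4/p$.
\end{proof}

Fix a balanced $\mu$. The marginal $\omega_t$ depends only on $w_1,\ldots,w_{t-1}$, so we can choose the reference sequence recursively. Let $w_t$ be the center of a closed $d_{\omega_t}$-ball of least radius among those with mass greater than $1/2$. Put $\rho\coloneqq\sum_t\omega_t$, which has trace $n$.

Let $\mu(Y)>3/4$ and $x\in Y$, and draw $y$ from $\mu$ conditioned on $Y$. Put $R_t^2\coloneqq3\,\E_y\,d_{\omega_t}(x,y)^2$. By Markov's inequality, the closed ball of radius $R_t$ around $x$ has mass at least $\frac23\mu(Y)>\frac12$. It therefore meets the chosen ball around $w_t$, whose radius is at most $R_t$. Hence $d_{\omega_t}(x,w_t)\le2R_t$, and superadditivity gives
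\begin{equation}
\sum_td_{\omega_t}(x,w_t)^2\le12\,\E_y\,d_\rho(x,y)^2\le12\operatorname{diam}_\rho(Y)^2 ,
\end{equation}
where $\operatorname{diam}_\rho$ denotes the diameter under $d_\rho$.

Since $\mu$ is balanced, $f$ takes at least two values on $Y$. So some $x\in Y$ has $P_{\rm ref}(\text{output}\ne f(x))\ge1/2$. For this $x$, Lemma~\ref{lem:hybrid} gives
\begin{equation}
\frac18<\frac1{\sqrt2}-\frac1{\sqrt3}\le\sqrt{12\eta}\,\operatorname{diam}_\rho(Y).
\end{equation}
Thus $768\,\eta\rho$ splits $\mu$. This proves~\eqref{eq:B4} and completes the proofs of Theorems~\ref{thm:sdp} and~\ref{thm:noisy}.

\end{document}
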